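# Exactly Power-Complementary Windows of Finite Word Length and Their Cost in Bits

Claude

*Autonomous unpublished manuscript*

## Overview

Repp's method for measuring a transfer function together with a noise spectrum uses a window of length $NM$, where $M$ is the DFT length. The window must be power-complementary, and its spectrum must vanish at the nonzero DFT frequencies. His algorithm meets these two conditions up to a residual of the size of the rounding error. This treatise shows that the residual can be removed entirely, and determines how far the window must move in return.

Let $N\ge2$ and $M\ge8N$ be fixed, and let $b\to\infty$. We approximate a given window by windows whose values are multiples of $2^{-b}$ and which satisfy both conditions exactly.

- Every window can be approximated with error $O(2^{-b/2})$, and this order cannot be improved for all windows. In the worst case, exactness costs half of the bits.
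- For almost every window it costs exactly the fraction $1/(M-1)$ of the bits, independently of $N$.
- For Repp's own windows the fraction is at least $1/(NM)$. It is at most $8N^2/M$ when $M$ is a power of two.

For moderate word lengths the cost is bounded. Fix $N$ and $\kappa<1/2$, let $M$ be large, and let $\log_2M\le b\le\kappa(\log_2M)^2$. Then Repp's window can be made exact by changing each value by less than four units in the last place.

These are asymptotic existence results. No fast algorithm for finding the exact windows is given.

## 1 Introduction

In the noise measurement method of [1], the system output is windowed, folded into one block of length $M$, and transformed. One condition on the window makes the measured noise spectrum add up to the true noise power. A second keeps the excitation at one frequency out of the measurement at the others. The numerical analysis in [1] reduces the violation of these conditions to the level of the number representation.

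A stored window must in general differ from the designed one. This does not force it to violate the conditions, because it could be a different exact solution. The question is how densely the exact solutions of finite word length lie.

### 1.1 The windows and their word length

A real sequence $f$ that vanishes outside $0\le k<NM$ is called a *window* if

$$\sum_k f(k)f(k+lM)=\begin{cases}M,&l=0,\\0,&l\ne0,\end{cases}\tag{1.1}$$

$$\sum_{i=0}^{N-1}f(k+iM)=1\qquad(0\le k<M).\tag{1.2}$$

These are the time-domain forms of conditions (2.20) and (2.27) of [1].

Put $Q=2^b$ with $b\ge1$. A *$b$-bit window* is a window with values in $Q^{-1}\mathbb Z$. The rectangle of length $M$ is always one. A window is *dyadic* if it is a $b$-bit window for some $b$. We study the Euclidean distance

$$\delta_b(f)=\min\{|f-g|: g\text{ is a }b\text{-bit window}\}.$$

Plain rounding has error $O(Q^{-1})$, but does not in general produce a window. If $\delta_b(f)=Q^{-1+\theta+o(1)}$, exactness therefore costs the fraction $\theta$ of the bits. The spectra of $f$ and $g$ differ everywhere by at most $\sqrt{NM}\,|f-g|$, so the stopband attenuation is retained down to that level.

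### 1.2 Structure of the treatise

Chapter 2 turns the window conditions into $N-1$ quadratic equations in integers. The filter bank literature usually avoids such equations. Lattice structures preserve power complementarity up to a scale factor when their internal parameters are quantized [2], and there are biorthogonal structures that preserve perfect reconstruction in fixed-point arithmetic [3]. Orthogonal filter banks can also be approximated by rational ones [4]. Here the denominator of the window values themselves is prescribed, and the best rate of approximation is sought.

Chapter 3 counts solutions by the circle method. General systems of quadratic equations are treated by Birch [7] and Rydin Myerson [8], in boxes comparable to the size of the solutions. Our solutions have size $Q$, and the boxes have side as small as about $Q^{1/(M-1)}$.

Chapter 4 determines the worst case and the typical case. For $N=2$ the windows form a sphere, and the closest earlier results concern spheres. Sardari [5] obtains the worst-case exponent there, with a factor $Q^\varepsilon$, for all $M\ge5$. The repulsion of rational points that makes this exponent sharp goes back to Wright; see [5]. Using modular forms, Sardari [6] also obtains the typical exponent on spheres, with powers of odd primes as denominators. He builds on work of Ghosh, Gorodnik and Nevo and of Bourgain, Rudnick and Sarnak. We borrow the idea of estimating a variance, but we estimate it directly. We know of no corresponding results for $N\ge3$.

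Chapter 5 treats Repp's windows, using the subspace theorem [10] and a local limit theorem. The use of a local limit theorem to produce exact solutions follows the idea of Kuperberg, Lovett and Peled [11].

Two auxiliary estimates are proved in the appendix.

### 1.3 Conventions and symbols

Throughout, $n=N-1\ge1$ and $M\ge8N$. We write $e(t)=e^{2\pi jt}$, where $j$ is the imaginary unit, and $\mathbb T=\mathbb R/\mathbb Z$. The Euclidean norm is $|x|$, and $\|x\|$ is the distance from $x$ to the nearest integer point. Coordinates in $\mathbb R^n$ are numbered from $0$.

The relation $A\ll B$ means $|A|\le CB$, and $A\asymp B$ means $A\ll B\ll A$. The letter $c$ denotes positive constants. Unless stated otherwise, constants may depend on $N$, $M$, the window and any fixed exponents, and $Q$ is sufficiently large. A quantity is *negligible* if it is $O(Q^{-A})$ for every $A$.

## 2 The window conditions as quadratic equations

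We first eliminate the linear condition (1.2). We then show that the remaining equations are nondegenerate whenever the window uses its last block.

### 2.1 Polyphase coordinates

By (1.2), each polyphase component has the form

$$p_k(z)=\sum_{i=0}^n f(k+iM)z^i=1+(1-z)\sum_{i=0}^{n-1}\xi_{k,i}z^i,$$

where

$$\xi_{k,i}=f(k)+f(k+M)+\dots+f(k+iM)-1.\tag{2.1}$$

We collect these numbers in vectors $\xi_k\in\mathbb R^n$ and $\xi=(\xi_k)_k\in\mathbb R^{nM}$. Distances in $f$ and in $\xi$ are comparable, and $Qf$ is integral exactly when $Q\xi$ is.

For $u\in\mathbb R^n$ define $\rho(u)\in\mathbb R^n$ by

$$\rho(u)_l=\sum_i u_iu_{i+l}+Q\sum_{i\ge l}u_i.$$

On the unit circle we have

$$2\,\mathrm{Re}\{(1-z)z^i\}=|1-z|^2\sum_{|l|\le i}z^l\qquad(i\ge0).\tag{2.2}$$

It follows that

$$Q^2|p_k(z)|^2=Q^2+|1-z|^2\sum_{|l|<n}\rho(Q\xi_k)_{|l|}\,z^l.$$

Condition (1.1) says that $\sum_k|p_k|^2=M$, and hence that $\sum_k\rho(Q\xi_k)=0$. The $b$-bit windows thus correspond to the points of

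$$X_Q=\Big\{U=(u_k)_k\in\mathbb Z^{nM}:\ \sum_k\rho(u_k)=0\Big\}.$$

For $\alpha\in\mathbb R^n$, let $T_\alpha$ be the symmetric Toeplitz matrix with first row $\tilde\alpha=(2\alpha_0,\alpha_1,\dots,\alpha_{n-1})$. Let $\ell_\alpha$ have the coordinates $\alpha_0+\dots+\alpha_i$. Then

$$\alpha\cdot\rho(u)=\tfrac12u^{\mathsf T}T_\alpha u+Q\,\ell_\alpha\cdot u.\tag{2.3}$$

### 2.2 Regular windows

Up to the factor $Q$, the transposed Jacobian of the equations is the linear map

$$\Lambda:\mathbb R^n\to\mathbb R^{nM},\qquad \Lambda\alpha=(T_\alpha\xi_k+\ell_\alpha)_k.$$

A window is *regular* if $\Lambda$ is injective.

**Lemma 1.** *If $f(k+nM)\ne0$ for some $0\le k<M$, then $f$ is regular.*

*Proof.* Put $p_k^*(z)=z^np_k(1/z)$. Since $\sum p_kp_k^*=Mz^n$ and some $p_k^*(0)\ne0$, the $p_k^*$ have no common zero. For $0\le i<n$ we can therefore solve

$$\sum_kv_kp_k^*=z^{n-1-i}$$

in real polynomials $v_k$.

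Choose $p_{k_0}^*$ of maximal degree $d\le n$. Reduce each $v_k$ with $k\ne k_0$ modulo $p_{k_0}^*$, adjusting $v_{k_0}$ accordingly. Then $v_{k_0}p_{k_0}^*$ has degree at most $\max(n-1,2d-1)$. Hence all the $v_k$ have degree below $n$.

In the direction $(v_k)_k$, the derivative of $\sum|p_k|^2$ with respect to $\xi$ is

$$2\,\mathrm{Re}\{(1-z)z^{-1-i}\}=-|1-z|^2\sum_{|l|\le i}z^l.$$

These $n$ functions are linearly independent, so the Jacobian has rank $n$. ∎

The regular windows form a manifold of dimension $n(M-1)$. "Almost every" refers to its surface measure. By Lemma 1, every other window is the rectangle or is regular for a smaller value of $N$.

## 3 Counting exact windows near a given window

We count the points of $X_Q$ with a Gaussian weight of width $H$. The count is first written as an integral. We then evaluate its main term and isolate the part of the remainder that depends on the arithmetic of $f$.

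### 3.1 The counting function

For $L\ge1$ and $\alpha,x,v\in\mathbb R^n$ put

$$\Theta_L(\alpha;x,v)=L^{-n}\sum_{u\in\mathbb Z^n}e^{-\pi|u-x|^2/L^2}\,e\big(\tfrac12u^{\mathsf T}T_\alpha u+v\cdot u\big),$$

$$R_L(\alpha)=\min\Big\{L,\ \min_{q\in\mathbb N}\big(q+L^2\|q\alpha\|\big)\Big\}.$$

The following lemma is proved in Appendix A.1.

**Lemma 2.** *Uniformly in all variables,*

$$\Theta_L(\alpha;x,v)\ll R_L(\alpha)^{-1/2}.\tag{3.1}$$

*If $q\in\mathbb N$ and $a\in\mathbb Z^n$ satisfy $q+L^2|q\alpha-a|\le R\le L$, then also*

$$\Theta_L(\alpha;x,v)\ll\exp\big(-cL^2R^{-2}\,\|T_{q\alpha-a}x+qv\|^2\big).\tag{3.2}$$

For $x=(x_k)_k\in\mathbb R^{nM}$ write

$$S(\alpha;x_k)=\Theta_H(\alpha;x_k,Q\ell_\alpha),\qquad \Pi(\alpha)=\prod_kS(\alpha;x_k).$$

By (2.3) and the orthogonality of characters,

$$Z_H(x):=H^{-nM}\sum_{U\in X_Q}e^{-\pi|U-x|^2/H^2}=\int_{\mathbb T^n}\Pi(\alpha)\,d\alpha.\tag{3.3}$$

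Points farther than $\frac12H\log Q$ from $x$ make a negligible contribution to this sum.

### 3.2 The main term

In the rest of this chapter, $Q^{1/M}\le H\le Q^{2/3}$ and $P=Q^{1/(4M)}$. Let $\mathfrak M\subset\mathbb T^n$ be the union of the disjoint balls of radius $P/(QH)$ around the rational points of common denominator at most $P$. Let $\mathfrak m$ be its complement.

**Lemma 3.** *Uniformly for $f$ in a compact set of regular windows and $|x-Q\xi|\le H$,*

$$\int_{\mathfrak M}\Pi(\alpha)\,d\alpha\asymp(QH)^{-n}.$$

*Proof.* Write $\alpha=r+\beta$, where $r$ has denominator $q\le P$. Expand the $q$-periodic function $e(r\cdot\rho(u))$ in its finite Fourier series and apply Poisson summation. The gradient $T_\beta x_k+Q\ell_\beta$ is $O(P/H)$, we have $H^2|\beta|\le1$, and every nonzero frequency has length at least $1/P$. Since $P\le H^{1/4}$, formula (A.2) shows that these frequencies contribute negligibly. Up to a negligible error, then, $S(\alpha;x_k)=G(r)I_k(\beta)$, where

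$$G(r)=q^{-n}\sum_{u\bmod q}e(r\cdot\rho(u)),\qquad
I_k(\beta)=H^{-n}\int e^{-\pi|u-x_k|^2/H^2}e(\beta\cdot\rho(u))\,du.$$

Put $x=Q\xi+Hs$ and $\beta=t/(QH)$, so that $|s|\le1$ and $|t|\le P$. Linearize the phase of $I_k$ at $Q\xi_k$ and use $\sum\rho(Q\xi_k)=0$. This gives

$$\prod_kI_k(\beta)=e(s\cdot\Lambda t)\,e^{-\pi|\Lambda t|^2}+O(PH/Q).$$

There are at most $P^{n+1}$ points $r$, and $P^{2n+2}H/Q\to0$. Therefore

$$(QH)^n\int_{\mathfrak M}\Pi=\frac{e^{-\pi|s'|^2}+o(1)}{\sqrt{\det\Lambda^{\mathsf T}\Lambda}}\sum_rG(r)^M+o(1),$$

where $s'$ is the orthogonal projection of $s$ onto the range of $\Lambda$.

It remains to bound the sum over $r$. Let $d$ be the order of $\tilde r$ in $\mathbb T^n$. Expanding $|G(r)|^2$ bounds it by the proportion of $h\bmod q$ with $T_rh\in\mathbb Z^n$. This condition implies $\tilde r\cdot h\in\mathbb Z$, so $|G(r)|^2\le1/d$. At most $2d^n$ points $r$ have a given $d$.

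For $d=1$ there are two points. We have $G(0)=1$, and $G(\frac12,0,\dots,0)=0$ because $Q$ is even. Hence

$$\Big|\sum_rG(r)^M-1\Big|\le2\sum_{d\ge2}d^{\,n-M/2}<\tfrac12.\qquad∎$$

### 3.3 The remainder

Now let $f$ be regular and $x=Q\xi$. If $R=R_H(\alpha)<H$, choose $q$ and $a$ with $R=q+H^2|q\alpha-a|$. Put

$$y=Q(q\alpha-a),\qquad\text{so that}\quad|y|\le QR/H^2.$$

Modulo $\mathbb Z^n$, the vector $T_{q\alpha-a}x_k+qQ\ell_\alpha$ equals $(\Lambda y)_k$. Apply (3.2) to a factor for which $\|(\Lambda y)_k\|$ is largest, and (3.1) to all the others. We obtain

$$\Pi(\alpha)\ll R^{-(M-1)/2}\exp\big(-cH^2R^{-2}\|\Lambda y\|^2\big).\tag{3.4}$$

Let $m$ be an integer point nearest to $\Lambda y$. Let $\mathfrak B$ be the set of $\alpha$ for which $R=H$ or $m\ne0$.

We shall divide the range $R<H$ into *shells* $B/2<R\le B$, where $B$ is a power of two. In a shell there are at most $B$ values of $q$. For each of them there are $q^n$ classes of $a$, and $d\alpha=(qQ)^{-n}dy$. The integral of $|\Pi|$ over any part of the shell is therefore

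$$\ll B^{1-(M-1)/2}\,Q^{-n}\int\exp\big(-cH^2B^{-2}\|\Lambda y\|^2\big)\,dy,\tag{3.5}$$

where $y$ runs over the values that occur in that part.

**Lemma 4.** *We have $\int_{\mathfrak m\setminus\mathfrak B}|\Pi|=o((QH)^{-n})$.*

*Proof.* Outside $\mathfrak B$ we have $\|\Lambda y\|=|\Lambda y|\gg|y|$. If $R\le\sqrt P$ and $\alpha\in\mathfrak m$, then $|y|>P/H$, and (3.4) is negligible. By (3.5), a shell with $B>\sqrt P$ contributes $\ll B^{n+1-(M-1)/2}(QH)^{-n}$. These contributions sum to $o((QH)^{-n})$. ∎

## 4 The cost of exactness

For $H$ of order $\sqrt Q$, the set $\mathfrak B$ can be controlled for every window. For much smaller $H$ we control the whole remainder in mean square.

### 4.1 The worst case

**Theorem 1.** *Let $N\ge2$ and $M\ge8N$. For every window $f$ there is a constant $C(f)$ such that*

$$\delta_b(f)\le C(f)\,Q^{-1/2}\qquad\text{for all }b.$$

*If $f$ has rational values with common denominator $D$ and is not dyadic, then $\delta_b(f)\ge\sqrt{2/(DQ)}$ for all $b$. Such windows exist.*

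*Proof.* For the upper bound we may take $b$ large. We may also delete vanishing final blocks, and so assume by Lemma 1 that $f$ is regular.

Let $\sqrt Q\le H\le Q^{2/3}$. The set where $R=H$ contributes $\ll H^{-M/2}=o((QH)^{-n})$ to (3.3). On the rest of $\mathfrak B$ we have $m\ne0$. This forces $|y|\gg1$, and hence $R\gg H^2/Q$.

In a shell we have $|y|\le B$. Cover this ball by $O(B^n)$ unit cubes. On each cube only $O(1)$ points $m$ occur. Because $\Lambda$ is injective, each of them contributes $O((B/H)^n)$ to the integral in (3.5). The shell thus contributes

$$\ll B^{2n+1-(M-1)/2}(QH)^{-n}\le B^{-1}(QH)^{-n}.$$

The sum over the shells that meet $\mathfrak B$ is $\ll(Q/H^2)(QH)^{-n}$.

Take $H=C\sqrt Q$ with a large constant $C$. Lemmas 3 and 4 give

$$Z_H(Q\xi)\asymp Z_{2H}(Q\xi)\asymp(QH)^{-n}.$$

The points with $|U-Q\xi|>tH$ contribute at most $2^{nM}e^{-3\pi t^2/4}Z_{2H}(Q\xi)$ to $Z_H(Q\xi)$. For a large constant $t$, this is less than $Z_H(Q\xi)$. Some $U\in X_Q$ therefore lies within $tH$ of $Q\xi$, which proves the upper bound.

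For the lower bound, let $g$ be a $b$-bit window. By (1.1),

$$|f-g|^2=2M-2\,f\cdot g.$$

This is a nonzero integer multiple of $2/(DQ)$. An example with $D=5$ has the two blocks

$$(-\tfrac15,\tfrac25,1,\dots,1),\qquad(\tfrac65,\tfrac35,0,\dots,0),$$

followed by zeros. ∎

*Remark.* Some lower bound on $M$ is necessary. For $N=2$ the windows form the sphere $\sum_k(2\xi_k+1)^2=M$. A sum of at most four integer squares is divisible by $8$ only if all the squares are even. For $N=2$ and $M\le4$ there are therefore only finitely many dyadic windows.

### 4.2 The typical case

**Theorem 2.** *Let $N\ge2$ and $M\ge8N$. For almost every window $f$,*

$$\delta_b(f)=Q^{-1+1/(M-1)+o(1)}\qquad(b\to\infty).$$

The proof uses the following count, which is established in Appendix A.2.

**Lemma 5.** *Let $L\ge1$ and $\eta>0$. Suppose that $L^n\eta$ is sufficiently small and that $Y=L^{M-1}\eta\ge1$. For $a\in\mathbb T^n$ put*

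$$\mathcal N(a)=\#\{h\in\mathbb Z^n:\ |h|\le L,\ \|a\cdot h\|\le\eta\}.$$

*Then $\int_{\mathbb T^n}\mathcal N^M\ll Y^n$. Moreover, for every $\Delta\ge1$ there is a set $\mathfrak E$ with*

$$\int_{\mathbb T^n\setminus\mathfrak E}\mathcal N^M\ll Y^n(\Delta^{-1}+Y^{-1}),$$

*such that each point of $\mathfrak E$ lies within $O(\Delta^n\eta/L)$ of a rational point of denominator at most $\Delta^n$.*

*Proof of Theorem 2.* It suffices to work in a fixed compact set of regular windows.

**Step 1: the lower bound.** All points of $X_Q$ have size $O(Q)$. For $B<Q$, the set where $R_Q(\alpha)\le B$ has measure $\ll B^{n+1}Q^{-2n}$. Formulas (3.1) and (3.3), with $H=Q$ and $x=0$, give

$$\#X_Q\ll Q^{nM}\big(Q^{-2n}+Q^{-M/2}\big)\ll Q^{n(M-2)}.$$

The windows with $\delta_b(f)\le Q^{\theta-1}$ therefore have measure

$$\ll Q^{n(M-2)}\,Q^{(\theta-1)n(M-1)}=Q^{n(\theta(M-1)-1)}.$$

For $\theta<1/(M-1)$ this is summable over $b$. The Borel–Cantelli lemma gives the lower bound.

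**Step 2: a formula for the mean square.** Fix $1/(M-1)<\theta<1/(8n)$ and put $H=Q^\theta$. Let $W(x)=\int_{\mathfrak m}\Pi$. Choose the $x_k$ independently, with density proportional to $\exp(-\pi|x_k|^2/(Q^2-H^2/2))$. Then

$$\mathrm E|W|^2=\iint_{\mathfrak m\times\mathfrak m}K(\alpha,\alpha')^M\,d\alpha\,d\alpha',\qquad
K(\alpha,\alpha')=\mathrm E\big\{S(\alpha;x_0)\overline{S(\alpha';x_0)}\big\}.$$

Write the two summation variables in $K$ as $u+h$ and $u$, and put $\gamma=\alpha-\alpha'$. Convolving the Gaussians gives

$$K=(2H^2)^{-n/2}\sum_{h\in\mathbb Z^n}e^{-\pi|h|^2/(2H^2)}\,e(\alpha\cdot\rho(h))\;\Theta_Q\big(\gamma;-h/2,\ Q\ell_\gamma+T_\alpha h\big).\tag{4.1}$$

**Step 3: estimation of the mean square.** We claim that, for some $\sigma>0$,

$$\mathrm E|W|^2\ll Q^{-3n-\sigma}H^{-n}.\tag{4.2}$$

By (3.1), $K\ll R_Q(\gamma)^{-1/2}$. The pairs with $R_Q(\gamma)\ge Q^{4/5}$ contribute $\ll Q^{-2M/5}$. This is small enough, since $M\ge8n+8$ and $H^n<Q^{1/8}$.

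Consider one of the remaining shells $B/2<R_Q(\gamma)\le B$, so that $B\ll Q^{4/5}$. There is a $q\le B$ with $\|q\gamma\|\le B/Q^2$. Put

$$L=H\log Q,\qquad\eta=(B/Q)\log Q.$$

The terms of (4.1) with $|h|>L$ are negligible. For the other terms, the vector in (3.2) is congruent to $qT_\alpha h+O(B/Q)$. Such a term is therefore negligible unless $\|q\tilde\alpha\cdot h\|\le\eta$. Since $\mathcal N\ge1$, it follows that

$$K\ll B^{-1/2}H^{-n}\,\mathcal N(q\tilde\alpha).$$

The hypotheses of Lemma 5 hold, because $L^n\eta\to0$ and

$$Y=B\,H^{M-1}Q^{-1}(\log Q)^M$$

exceeds a fixed positive power of $Q$. For each $q$, the possible $\gamma$ have measure $\ll(B/Q^2)^n$, and the map $\alpha\mapsto q\tilde\alpha$ preserves the measure on $\mathbb T^n$. The shell thus contributes

$$\ll B\,(B/Q^2)^n\,B^{-M/2}H^{-nM}Y^n
= B^{2n+1-M/2}\,Q^{-3n}H^{-n}(\log Q)^{nM}.\tag{4.3}$$

Put $\Delta=P^{1/(2n+2)}$. For $B>\Delta$, the power of $B$ in (4.3) gives the saving required in (4.2).

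Suppose that $B\le\Delta$ and $q\tilde\alpha\in\mathfrak E$. Then $\alpha$ lies within $O(\sqrt P/(QH))$ of a rational point of denominator at most $2\sqrt P$, so $\alpha\in\mathfrak M$. Hence the second bound of Lemma 5 applies on $\mathfrak m$. It improves (4.3) by the factor $\Delta^{-1}+Y^{-1}$, and (4.2) follows.

**Step 4: conclusion.** Call $f$ *exceptional* if no point of $X_Q$ lies within $H\log Q$ of $Q\xi$. In that case $Z_H(x)$ is negligible on the ball $|x-Q\xi|\le H$. Lemma 3 then gives $|W(x)|\gg(QH)^{-n}$ throughout this ball.

Choose a maximal family of exceptional windows whose balls are disjoint, and let $J$ be its size. Each ball has probability $\gg(H/Q)^{nM}$. By (4.2),

$$J\,(H/Q)^{nM}(QH)^{-2n}\ll Q^{-3n-\sigma}H^{-n}.$$

The exceptional windows are covered by $J$ balls of radius $O(H/Q)$. Their measure is therefore

$$\ll J\,(H/Q)^{n(M-1)}\ll Q^{-\sigma}.$$

Apply the Borel–Cantelli lemma, and let $\theta$ decrease to $1/(M-1)$ along a sequence. ∎

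## 5 Repp's windows

Theorem 2 says nothing about any particular window. In this chapter $f$ is the window constructed in [1, Chapter 6]. We collect the properties that we need, and then consider long words at fixed $M$ and moderate words at large $M$.

### 5.1 Properties of the window

Put $\zeta=e(1/(NM))$. By [1, (6.16)],

$$f(k)=\sum_{|\nu|\le n}\hat f_\nu\,\zeta^{\nu k}\qquad(0\le k<NM),\qquad\hat f_0=1/N.\tag{5.1}$$

The window is a spectral factor of a Laurent polynomial with algebraic coefficients, normalized to have sum $M$. Its values and the $\hat f_\nu$ are therefore algebraic.

Up to a common factor, [1, (6.18)] expresses each $|\hat f_\nu|^2$ as a nonempty sum of at most $N$ positive terms. Each term is a product of $n$ factors $\sin^{-2}(\pi l/(NM))$ with integers $1\le|l|\le n$. Consequently $|\hat f_\nu|\asymp1$, with constants depending only on $N$.

By (2.1), we have $\xi_k=\sum_{|\nu|\le n}w_\nu\zeta^{\nu k}$. For $\nu\ne0$, the vector $w_\nu$ has the coordinates $\hat f_\nu\sum_{l=0}^ie(\nu l/N)$. The vectors $w_\nu/\hat f_\nu$ with $1\le\nu\le n$ do not depend on $M$, and they form a basis by the Vandermonde determinant. Hence, for every $y\in\mathbb R^n$,

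$$(\Lambda y)_{k,i}=\sum_{|\nu|\le n}g_{\nu,i}\,\zeta^{\nu k},\qquad
\max_{\nu\ne0,\,i}|g_{\nu,i}|\asymp|y|,\qquad g_{0,i}\ll|y|.\tag{5.2}$$

These constants also depend only on $N$. In particular, $f$ is regular.

### 5.2 Long words at fixed DFT length

**Theorem 3.** *Let $N\ge2$ and $M\ge8N$, let $f$ be Repp's window, and let $\varphi$ be Euler's function. For every $\varepsilon>0$ and all sufficiently large $b$,*

$$Q^{-1+1/(nM+1)-\varepsilon}\le\delta_b(f)\le Q^{-1+4N^2/\varphi(M)+\varepsilon}.$$

We use the subspace theorem of Schmidt and Schlickewei in the following form [10].

> Let $V$ be a rational subspace of dimension $D\ge2$. Let $L_1,\dots,L_D$ be independent linear forms on $V$ with algebraic coefficients, and let $L'_1,\dots,L'_D$ be independent linear forms on $V$ with integer coefficients. For each $\varepsilon>0$, the nonzero integer points $x\in V$ with $\prod_i|L_i(x)|\,|L_i'(x)|_2\le|x|^{-\varepsilon}$ lie in finitely many proper rational subspaces of $V$.

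Here $|\cdot|_2$ is the 2-adic absolute value. The 2-adic factors are at most $1$, so the statement remains true without them.

*Proof of the lower bound.* First, $f$ is not rational. Otherwise the support of its DFT of length $NM$ would be invariant under multiplication by the units modulo $NM$. This support is $\{-n,\dots,n\}$ and contains $1$. But there is a unit between $NM/2-2$ and $NM/2$, and it lies outside the support.

Suppose that for infinitely many $b$ there is a $b$-bit window $g$ for which $v=Qg-Qf$ satisfies $|v|\le Q^\theta$, where $0<\theta<1/(nM+1)$. Let $V$ be a rational subspace of minimal dimension $D$ that contains infinitely many of the integer points $(Qg,Q)$. By (1.2), $D\le nM+1$. Passing to the limit shows that $(f,1)\in V$.

The coordinates of $v$ are linear forms on $V$ with algebraic coefficients. Their common kernel is the line through $(f,1)$, so they span a space of dimension $D-1$. Since $|g|=|f|$ and $g\ne f$,

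$$0\ne f\cdot v=-|v|^2/(2Q).$$

Thus $f\cdot v$ is a nonzero form on $V$, and $D\ge2$.

For the $L_i$ take $Q$, $f\cdot v$ and $D-2$ suitable coordinates of $v$. For the $L_i'$ take $Q$ and $D-1$ suitable coordinates of $Qg$. The product in the subspace theorem is at most

$$Q\cdot Q^{2\theta-1}\cdot Q^{\theta(D-2)}\cdot|Q|_2=Q^{\theta D-1}.$$

The exponent is negative, and $|(Qg,Q)|\asymp Q$. Infinitely many of the points therefore lie in a proper rational subspace of $V$. This contradicts minimality.

*Proof of the upper bound.* By Theorem 1 we may assume that $\varphi(M)>8N^2$. Put

$$E=\Lambda\mathbb R^n,\qquad d=\lfloor\varphi(M)/(2n)\rfloor,\qquad\omega=4n^2/\varphi(M).$$

Then $\omega(d-n)>n$.

**Step 1: every rational subspace $V$ with $V\cap E\ne0$ has dimension at least $d$.** Since $\Lambda$ is algebraic, $V$ contains a vector $\Lambda y$ with algebraic $y\ne0$. By (5.2), choose $i$ and $\nu_0\ne0$ with $g_{\nu_0,i}\ne0$.

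The complexification of $V$ contains all Galois conjugates of $\Lambda y$. Project it onto the coordinates $(k,i)$ with $0\le k<M$. For each unit $a$ modulo $NM$, the projection contains a sequence

$$\sum_{|\nu|\le n}g'_\nu\,\zeta^{a\nu k}\qquad\text{with }g'_{\nu_0}\ne0.$$

Let $t=\gcd(\nu_0,NM)$. The residues $a\nu_0$ take $\varphi(NM/t)\ge\varphi(M)/t$ values. A single set $a\{-n,\dots,n\}$ contains at most $2n/t$ of these values. We can therefore choose $d$ sequences successively so that each contains a frequency absent from all earlier ones.

Altogether at most $2nd+1\le M$ frequencies occur. The corresponding exponentials are linearly independent on $0\le k<M$. The $d$ sequences are therefore independent too.

**Step 2: every nonzero $m\in\mathbb Z^{nM}$ satisfies**

$$\operatorname{dist}(m,E)\gg|m|^{-\omega}.\tag{5.3}$$

By Step 1, $E$ contains no nonzero integer point. It is thus enough to exclude infinitely many solutions of $\operatorname{dist}(m,E)\le|m|^{-\omega}$.

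Let $V$ be a rational subspace of minimal dimension $D$ containing infinitely many solutions. A limit direction of these solutions lies in $V\cap E$. Hence $s=\dim(V\cap E)$ lies between $1$ and $n$, and $D\ge d$.

Choose $D$ independent algebraic forms on $V$, of which $D-s$ vanish on $V\cap E$. For $m\in V$ these latter forms are $O(\operatorname{dist}(m,E))$. At a solution, the product of all the forms is

$$\ll|m|^{s-\omega(D-s)}\le|m|^{n-\omega(d-n)}.$$

The exponent is negative, so the subspace theorem again contradicts minimality.

**Step 3: conclusion.** Put $\theta=4N^2/\varphi(M)$ and $H=Q^\theta$. Then $\omega+3n/M<\theta<1/2$.

On the part of $\mathfrak B$ where $R<H$ we have $0<|m|\ll Q$. By (5.3), $\|\Lambda y\|\gg Q^{-\omega}$. For any fixed $\varepsilon'>0$, (3.4) is therefore negligible unless $R\ge HQ^{-\omega-\varepsilon'}$. Wherever this last inequality holds, including the set where $R=H$, (3.1) gives

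$$\Pi\ll Q^{-(\theta-\omega-\varepsilon')M/2}=o(Q^{-3n/2}),$$

provided that $\varepsilon'$ is small.

Lemmas 3 and 4 now give $Z_H(Q\xi)\gg(QH)^{-n}$. Some point of $X_Q$ therefore lies within $H\log Q$ of $Q\xi$. ∎

### 5.3 Moderate words at large DFT length

By Theorem 3, a change of boundedly many units in the last place cannot suffice for all $b$ when $M$ is fixed. It does suffice over a range of $b$ that grows with $M$.

**Theorem 4.** *Let $N\ge2$ and $0<\kappa<1/2$. There is an $M_0(N,\kappa)$ with the following property. If $M\ge M_0$ and $\log_2M\le b\le\kappa(\log_2M)^2$, then for Repp's window $f$ there is a $b$-bit window $g$ with*

$$\max_k|g(k)-f(k)|<4\cdot2^{-b}.$$

*Proof.* In this proof, constants depend only on $N$ and $\kappa$.

**Step 1: random rounding.** Round each coordinate of $Q\xi$ at random to an adjacent integer, without bias. Then add a uniformly chosen element of $\{-1,0,1\}$. Make all choices independently and call the result $U$. Each coordinate of $U-Q\xi$ has mean zero, variance $\asymp1$, and modulus below $2$. By (2.1), it suffices to show that

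$$\mathrm P(U\in X_Q)=\int_{\mathbb T^n}\prod_k\chi_k(\alpha)\,d\alpha>0,\qquad\chi_k(\alpha)=\mathrm E\,e(\alpha\cdot\rho(u_k)).\tag{5.4}$$

For each $k$ there is a cube $v+\{-1,0,1\}^n$ whose points all have probability at least $6^{-n}$. Expanding $|\chi_k|^2$ shows that

$$1-|\chi_k(\alpha)|^2\gg\|\alpha\cdot\rho(u)-\alpha\cdot\rho(u')\|^2$$

for any two points $u,u'$ of this cube.

Write $\alpha=(s,0,\dots,0)+\beta$ with $s\in\{0,\frac12\}$, $|\beta_0|\le\frac14$, and $|\beta_l|\le\frac12$ for $l\ge1$. Put $y=Q\beta$. Second differences on the cube give

$$1-|\chi_k|^2\gg\|\tilde\alpha\|^2\ge|\beta|^2.$$

The first difference at $v$ in coordinate $i$ is

$$(T_\alpha v+Q\ell_\alpha)_i+\alpha_0\equiv s+(\Lambda y)_{k,i}+O(|\beta|)\pmod1.$$

Combining these two facts gives, for every $i$,

$$\prod_k|\chi_k(\alpha)|\le\exp\Big(-c\sum_k\|s+(\Lambda y)_{k,i}\|^2\Big).\tag{5.5}$$

Choose an $i$ that attains the maximum in (5.2). We shall also use that, for large $M$ and arbitrary coefficients,

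$$\sum_{0\le k<M/2}\Big|\sum_{|\nu|\le n}g_\nu\zeta^{\nu k}\Big|^2\asymp M\max_\nu|g_\nu|^2.\tag{5.6}$$

This holds because the Gram matrix, divided by $M$, converges to the Gram matrix of the independent functions $e(\nu t/N)$ on $[0,\frac12]$.

Fix $c_0>0$ so small that all entries of $\Lambda y$ have modulus at most $\frac14$ when $|y|\le c_0$. For such $y$, the right side of (5.5) is at most $e^{-cM}$ if $s=\frac12$. It is at most $e^{-cM|y|^2}$ if $s=0$.

**Step 2: the range $c_0<|y|\ll Q$.** A difference of step $h\le M/4$ in $k$ removes the constant term of $s+(\Lambda y)_{k,i}$. It multiplies every other coefficient by a number of modulus between $4h/(NM)$ and $2\pi h/M$.

Let $A$ denote the sum of the moduli of the nonconstant coefficients. Apply differences of step $1$ until, for the first time, $A\le M/32$. This takes $r\le(\kappa+o(1))\log_2M$ steps, possibly none, and afterwards $A\gg1$. Then apply one further difference, of step

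$$h=\min\big(\lfloor M/4\rfloor,\ \lfloor M/(32A)\rfloor\big).$$

The resulting sequence has modulus below $\frac14$ everywhere, so its modulus equals its distance to the integers. It also has a coefficient of modulus $\gg1$.

For $k<M/2$, this sequence involves only values of the original sequence with indices below $M$. Each difference increases the $\ell^2$ norm of the distances to the integers by a factor of at most $2$. Hence (5.6) gives

$$\sum_k\|s+(\Lambda y)_{k,i}\|^2\gg4^{-r}M\ge M^{1-2\kappa-o(1)}.$$

Since $\log Q\ll(\log M)^2$, all $\alpha$ with $s=\frac12$ or $|y|>c_0$ together contribute $o((Q\sqrt M)^{-n})$ to (5.4).

**Step 3: the remaining range.** Here $s=0$ and $|y|\le c_0$. Put $\alpha=t/(Q\sqrt M)$. Then

$$\alpha\cdot\sum_k\rho(u_k)=M^{-1/2}\,\Lambda t\cdot(U-Q\xi)+O(|t|\sqrt M/Q).$$

For fixed $t$ the error tends to zero, because $Q\ge M$. The first term is a sum of independent centred variables of size $O(|t|/\sqrt M)$. Its variance $\sigma_M^2(t)$ is $\asymp|t|^2$, by (5.2) and (5.6). Taylor expansion therefore gives

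$$\prod_k\chi_k(\alpha)=e^{-2\pi^2\sigma_M^2(t)}+o(1)$$

for fixed $t$. Both the product and the exponential have modulus at most $e^{-c|t|^2}$. By dominated convergence,

$$(Q\sqrt M)^n\,\mathrm P(U\in X_Q)=\int_{\mathbb R^n}e^{-2\pi^2\sigma_M^2(t)}\,dt+o(1)\gg1.\qquad∎$$

### 5.4 An example

The following example lies below the range of the theorems, but it can be checked by hand. For $N=2$ and $M=8$, Repp's window is

$$f(k)=\tfrac12\Big(1+\sin\frac{\pi(k+1)}8-\cos\frac{\pi(k+1)}8\Big).$$

Take $b=8$, and for $0\le k<8$ write $256\,g(k)=128+y_k$ and $256\,g(k+8)=128-y_k$. Condition (1.2) then holds automatically, and (1.1) reads $\sum y_k^2=131072$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\sum y_k^2$ |
|---|---|---|---|---|---|---|---|---|---|
| designed, to two decimals | −69.27 | 0 | 69.27 | 128 | 167.24 | 181.02 | 167.24 | 128 | 131072 |
| rounded | −69 | 0 | 69 | 128 | 167 | 181 | 167 | 128 | 130829 |
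| exact | −69 | 1 | 67 | 129 | 167 | 181 | 167 | 129 | 131072 |

The last row defines an 8-bit window that differs from the designed one by less than $2.3$ units in the last place.

## 6 Summary and outlook

For $M\ge8N$, finite word length does not force any residual in the two window conditions. It forces a displacement of the window. As $b\to\infty$, this displacement costs half of the bits in the worst case and the fraction $1/(M-1)$ for almost every window. For Repp's windows the fraction has order $1/M$ when $N$ is fixed and $M$ is a power of two. In the range of Theorem 4, changes of less than four units in the last place suffice.

Several questions remain open.

- The condition $M\ge8N$ comes from the method, and the least admissible $M$ is not determined.
- The exact exponent for Repp's windows is not known. The threshold for $b$ in Theorem 3 is ineffective, and $M_0$ in Theorem 4 has not been evaluated.
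- The lower bounds concern fixed-point numbers. Floating-point formats, which resolve small values more finely, have not been studied.
- An algorithm that finds the exact windows in time polynomial in $b$ and $M$ would be of practical use.

## Appendix

Both proofs use a standard bound [9]. If a lattice of rank $d$ has successive minima $\mu_1\le\dots\le\mu_d$, then the number of its points of length at most $t$ is

$$O_d\Big(\prod_{i=1}^d(1+t/\mu_i)\Big).\tag{A.1}$$

### A.1 Proof of Lemma 2

For (3.1) we use Weyl differencing in the coordinate $u_0$ alone. Apply the Cauchy–Schwarz inequality to the sum over the other coordinates, and expand the square of the sum over $u_0$. A shift of $u_0$ by $h$ changes the phase by $h\tilde\alpha\cdot u$, up to a term independent of $u$. Poisson summation in $u$ gives

$$|\Theta_L|^2\ll L^{-1}\sum_{h\in\mathbb Z,\ m\in\mathbb Z^n}\exp\big(-c\,(h^2/L^2+L^2|h\tilde\alpha-m|^2)\big).$$

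This is a Gaussian sum over the lattice of points $(h/L,\ L(h\tilde\alpha-m))$.

Suppose that $(h,m)$ and $(h',m')$ give nonzero points of length below $\frac12$. Then $h,h'\ne0$, and the integer vector

$$h'm-hm'=h(h'\tilde\alpha-m')-h'(h\tilde\alpha-m)$$

has length below $\frac12$. It therefore vanishes, and the two points are proportional. Thus $\mu_2\ge\frac12$, and (A.1) gives

$$|\Theta_L|^2\ll L^{-1}(1+1/\mu_1).$$

If $\mu_1\ge\frac12$, this proves (3.1). Otherwise take a shortest point with $h>0$ and put $q=2h$. Then $q+L^2\|q\alpha\|\le4L\mu_1$, and (3.1) follows again.

For (3.2), let $T$ be a real symmetric matrix. Diagonalizing $T$ gives

$$\Big|L^{-n}\int e^{-\pi|u|^2/L^2}e\big(\tfrac12u^{\mathsf T}Tu+w\cdot u\big)\,du\Big|
\le\exp\big(-\pi L^2\,w^{\mathsf T}(I+L^4T^2)^{-1}w\big).\tag{A.2}$$

Put $\beta=\alpha-a/q$. The function $e(\frac12u^{\mathsf T}T_{a/q}u)$ is $q$-periodic on $\mathbb Z^n$, and its Fourier coefficients have modulus at most $1$. By Poisson summation, $|\Theta_L|$ is at most the sum over $m\in\mathbb Z^n$ of the right side of (A.2), with

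$$T=T_\beta,\qquad w=T_\beta x+v+m/q.$$

The eigenvalues of $I+L^4T_\beta^2$ are $O(R^2/q^2)$. Hence

$$|\Theta_L|\le\sum_m\exp\big(-cL^2R^{-2}\,|T_{q\alpha-a}x+qv+m|^2\big).$$

Since $L/R\ge1$, this implies (3.2) with a smaller constant $c$. ∎

### A.2 Proof of Lemma 5

Consider the lattice of points

$$\big(h,\ (L/\eta)(a\cdot h-m)\big),\qquad h\in\mathbb Z^n,\ m\in\mathbb Z.$$

Let $\mu_1,\dots,\mu_s$ be those successive minima that are at most $2L$. Let them be attained at independent pairs $(h_i,m_i)$. Then (A.1) and the definition of the minima give

$$\mathcal N(a)\ll\prod_{i\le s}\frac L{\mu_i},\qquad|h_i|\le\mu_i,\qquad|a\cdot h_i-m_i|\le\frac{\mu_i\eta}L.$$

The vectors $h_i$ are themselves independent. Otherwise Cramer's rule gives a nontrivial relation $\sum t_ih_i=0$ with integers $t_i=O(L^n)$. Then $\sum t_im_i$ is a nonzero integer of size $O(L^n\eta)$, which is impossible. In particular, $s\le n$ and $\mu_i\ge1$.

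Fix powers of two $B_i$ with $B_i/2<\mu_i\le B_i$. There are $O(\prod B_i^n)$ choices of the $h_i$. For each choice, the map $a\mapsto(a\cdot h_i)_i$ carries the uniform measure on $\mathbb T^n$ to the uniform measure on $\mathbb T^s$. The possible $a$ therefore have measure at most $\prod(2B_i\eta/L)$. The total contribution to $\int\mathcal N^M$ is

$$\ll Y^s\prod_{i\le s}B_i^{\,n+1-M}.$$

Summation over $s$ and the $B_i$ gives $O(Y^n)$.

The cases $s<n$ contribute $O(Y^{n-1})$. The case $s=n$ with $\mu_n>\Delta$ contributes $O(Y^n/\Delta)$. Let $\mathfrak E$ be the remaining set, on which $s=n$ and $\mu_n\le\Delta$.

For $a\in\mathfrak E$, solve the equations $r\cdot h_i=m_i$ by Cramer's rule. The solution $r$ has denominator at most $|\det(h_1,\dots,h_n)|\le\Delta^n$, and $|a-r|\ll\Delta^n\eta/L$. ∎

## List of the principal symbols

| Symbol | Meaning |
|---|---|
| $M$, $N$, $n$ | DFT length, length factor of the window, $n=N-1$ |
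| $b$, $Q$ | number of fractional bits, $Q=2^b$ |
| $\delta_b(f)$ | distance from $f$ to the nearest $b$-bit window |
| $\xi$, $X_Q$ | polyphase coordinates, set of integer solutions |
| $\Lambda$ | transposed Jacobian of the window equations |
| $H$, $Z_H$ | width of the Gaussian weight, weighted count |
| $\mathfrak M$, $\mathfrak m$, $\mathfrak B$ | subsets of $\mathbb T^n$ defined in Sections 3.2 and 3.3 |
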